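# When the Demand Model Is Arbitrary: The Best Regret Exponents of √T-Hard Problems in a Growing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zheng (2020) found the regret exponents of pricing with linear demand when the mean demand grows like $t^\gamma$ and the noise like $t^\alpha$. We ask how far a different demand model can lower these exponents, if its stationary minimax regret must remain $\Omega(\sqrt T)$. For bounded baseline demand, Gaussian noise and known growth rates, we determine the answer for every $\alpha\neq\gamma+\frac12$, with and without knowledge of the horizon $T$.

When $\alpha\le\gamma$, no such model improves on linear demand. When $\gamma<\alpha<\gamma+\frac12$, both exponents can be lowered. The smallest *fixed-time* exponent is $\frac{(\gamma+1)^2}{2\gamma-\alpha+2}$, and the smallest *any-time* exponent is $\max\{\frac{\alpha+\gamma+1}{2},\,2\alpha-\gamma\}$. A single structured bandit with infinitely many actions attains both throughout this range. Finally, we show that the improvement requires irregular demand: it is impossible for any $\sqrt T$-hard class with a bounded Hilbert-space representation, which includes all such classes of uniformly Lipschitz single-product demand curves.

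## 1. Introduction

A seller who does not know the demand curve must pay for price experiments with lost revenue. In a stationary market this loss is of order $\sqrt T$ for linear demand, for finitely many arms, and for many other models.

A growing market separates these models. Suppose that in period $t$ the mean demand is scaled by $t^\gamma$ and the noise by $t^\alpha$, with $\alpha<\gamma+\frac12$. For linear demand, Zhu & Zheng (2020) proved that the optimal regret exponents are

$$\min\Big\{\alpha+\tfrac12,\ \frac{(\gamma+1)^2}{3\gamma-2\alpha+2}\Big\}\quad\text{if }T\text{ is known},\qquad \alpha+\tfrac12\quad\text{if it is not.}\tag{1}$$

For multi-armed bandits (MAB), they proved a lower bound with exponent $\alpha+\frac12$ even when $T$ is known. Thus two problems of equal stationary difficulty can differ polynomially under growth.

This paper asks how far that effect can go. Call a model *$\sqrt T$-hard* if its stationary minimax regret is $\Omega(\sqrt T)$. Among all $\sqrt T$-hard models with bounded baseline demand and Gaussian noise, as defined in Section 2, the smallest exponents are the following.

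**Table 1.** Smallest regret exponents of $\sqrt T$-hard models.

| Noise growth | Fixed-time | Any-time | Attained by |
|---|---|---|---|
| $0\le\alpha\le\frac\gamma2$ | $\alpha+\frac12$ | $\alpha+\frac12$ | linear demand |
| $\frac\gamma2\le\alpha\le\gamma$ | $\frac{(\gamma+1)^2}{3\gamma-2\alpha+2}$ | $\alpha+\frac12$ | linear demand |
| $\gamma\le\alpha\le\gamma+\frac13$ | $\frac{(\gamma+1)^2}{2\gamma-\alpha+2}$ | $\frac{\alpha+\gamma+1}{2}$ | Section 3.2 |
| $\gamma+\frac13\le\alpha<\gamma+\frac12$ | $\frac{(\gamma+1)^2}{2\gamma-\alpha+2}$ | $2\alpha-\gamma$ | Section 3.2 |
| $\alpha>\gamma+\frac12$ | $\gamma+1$ | $\gamma+1$ | every such model |

On the boundary $\alpha=\gamma+\frac12$ we determine the any-time exponent, but only bound the fixed-time one.

### 1.1. Related Work

The closest work is Zhu & Zheng (2020), from which we take the environment and the two classes of policies. Their lower bound uses the van Trees inequality for linear demand, following Keskin & Zeevi (2014). Broder & Rusmevichientong (2012) prove a stationary $\sqrt T$ lower bound for parametric choice models. Time-dependent weights also arise in pricing with discounting (Feng et al., 2024) and in bandits with scaled rewards (Lykouris et al., 2020). These papers analyze specified demand or reward structures. Our lower bounds use only the stationary minimax regret of the model.

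Our example adapts an idea from query complexity. Gavinsky et al. (2019) observed that a string slightly correlated with a hidden string can be found from many weak queries with far less total information than exact queries would need. Ben-David & Blais (2020) added a logarithmic margin that defeats guessing, and formulated the effect in terms of noisy oracles. We use both ideas. Our addition is a single bandit whose regret matches the general lower bounds.

The lower bounds rest on simulation. Gavinsky et al. (2019) simulate a query while consulting a hidden bit only when two candidate laws disagree. Lemma 2 does this for a continuum of Gaussian laws, using the Bernoulli factory of Nacu & Peres (2005) and a Poisson expansion familiar from exact simulation (Beskos & Roberts, 2005). Section 4 combines Gaussian data splitting (Rasines & Young, 2023) with matrix concentration (Tropp, 2012). It is in the spirit of the equivalence of experiments of Brown & Low (1996), but allows an adaptive design.

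### 1.2. Our Contribution

**Model-free lower bounds.** We convert any stationary $\Omega(\sqrt T)$ bound into lower bounds for the growing environment. For $\alpha\le\gamma$, the conversion gives (1) for every model, with no logarithmic loss.

**An extremal model.** For $\gamma<\alpha<\gamma+\frac12$, the conversion gives smaller exponents, and we construct a model that attains them. For example, let $\gamma=0$ and $\alpha\uparrow\frac12$. Both exponents in (1) tend to $1$. In our model the any-time exponent tends to $1$, while the fixed-time exponent tends to $\frac23$.

**Regular demand.** For $\sqrt T$-hard classes with a bounded Hilbert-space representation, we prove that (1) is a lower bound for all $\alpha<\gamma+\frac12$, up to logarithmic factors.

### 1.3. Structures and Notation

Section 2 defines the problem. Section 3 gives the general lower bounds and the matching example. Section 4 treats regular demand, and Section 5 lists what remains open. All proofs are in the supplementary material after the references.

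We write

$$g=\gamma+1,\qquad k=2(\gamma-\alpha)+1,\qquad \bar k=\max\Big\{k,\frac{k+1}2\Big\},\qquad h_t=t^{\gamma-\alpha},$$

so that $h_t^2=t^{k-1}$ and $\max\{h_t,h_t^2\}=t^{\bar k-1}$. For $\nu>0$, let

$$\beta(\nu)=\min\Big\{g-\frac\nu2,\ \frac{g^2}{g+\nu}\Big\}.$$

The second term is the minimum exactly when $\nu\le g$. The exponents in (1) are $\beta(k)$ and $g-k/2$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change from line to line. They may depend on the model and on $\alpha,\gamma,\sigma$, but not on $T$ or on the unknown parameter.

## 2. Dynamic Pricing Problem

**Model Description.** A *model* consists of a standard Borel action space $\mathcal A$, a known measurable price $p:\mathcal A\to[l,1]$ with $l>0$, and a family of measurable baseline demands $D_\theta:\mathcal A\to[0,1]$, $\theta\in\Theta$. In period $t$ the seller chooses $A_t$ and observes

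$$d_t=t^\gamma D_\theta(A_t)+\sigma t^\alpha Z_t,$$

where the $Z_t$ are independent standard Gaussians. The seller knows the model, $\alpha,\gamma\ge0$ and $\sigma>0$, but not $\theta$. We work with the equivalent observation

$$Y_t=t^{-\alpha}d_t=h_tD_\theta(A_t)+\sigma Z_t.$$

Single-product pricing is the case $p(a)=a$, and structured bandits are the case $p\equiv1$. The *stationary environment* has $\alpha=\gamma=0$ and the same $\sigma$.

**Pricing Policies.** A policy chooses $A_t$ from past observations and independent randomness. A *fixed-time* policy may also use $T$. An *any-time* policy may not.

**Regret.** Let $r_\theta(a)=p(a)D_\theta(a)$ and $r^*_\theta=\sup_a r_\theta(a)$. The *loss* of an action is $\Delta_\theta(a)=r^*_\theta-r_\theta(a)\in[0,1]$. Define

$$R^\pi(T)=\sup_\theta\sum_{t=1}^Tt^\gamma\,\mathbb E^\pi_\theta[\Delta_\theta(A_t)],\qquad V_{\gamma,\alpha}(T)=\inf_\pi R^\pi(T).$$

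The model is **$\sqrt T$-hard** if there is $c_0>0$ such that $V_{0,0}(N)\ge c_0\sqrt N$ for all $N\ge1$.

The *fixed-time exponent* of a model is $\limsup_T\log V_{\gamma,\alpha}(T)/\log T$. Its *any-time exponent* is the infimum of $\limsup_T\log R^\pi(T)/\log T$ over any-time policies.

## 3. Main Results

Two lemmas underlie the lower bounds. An *experiment* acts in the stationary environment for an almost surely finite number of periods and then recommends an action. Its *cost* is the expected total loss of the actions played. Its *error* is the expected loss of the recommendation. The first lemma is the usual explore-then-commit argument.

**Lemma 1.** *In a $\sqrt T$-hard model, suppose an experiment has cost at most $Q$ and error at most $\varepsilon$ for every $\theta$. Then $(Q+1)\varepsilon\ge c_0^2/4$.*

The second lemma produces observations of the growing environment from stationary ones.

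**Lemma 2.** *Let $h>0$ be known and $\mu\in[0,1]$ be unknown. An exact sample from $N(h\mu,\sigma^2)$ can be generated from independent $N(\mu,\sigma^2)$ samples, using at most $C\max\{h,h^2\}$ of them in expectation. The constant depends only on $\sigma$.*

### 3.1. Lower Bound

**Theorem 1.** *Consider any $\sqrt T$-hard model.*

- ***(a) Fixed-time.*** *If $\alpha\le\gamma+\frac12$, then $V_{\gamma,\alpha}(T)\ge cT^{\beta(\bar k)}$ for all $T\ge1$.*
- ***(b) Any-time.*** *If $\alpha\le\gamma+\frac12$, there is $c>0$ such that every any-time policy satisfies $\limsup_TR^\pi(T)/T^{g-\bar k/2}\ge c$.*
- ***(c) Any-time, large noise.*** *If $\gamma<\alpha\le\gamma+\frac12$ and $b<2\alpha-\gamma$, then every any-time policy satisfies $\limsup_TR^\pi(T)/T^{b}=\infty$.*
- ***(d) Limit of learning.*** *For all $T\ge1$, we have $V_{\gamma,\alpha}(T)\ge cT^{g}$ if $\alpha>\gamma+\frac12$, and $V_{\gamma,\alpha}(T)\ge cT^{g-1/\sigma^2}$ if $\alpha=\gamma+\frac12$.*

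The theorem has two thresholds that do not appear for linear demand.

1. For $\alpha\le\gamma$ we have $\bar k=k$, and parts (a) and (b) give (1). In this range an observation can be simulated from about $h_t^2$ stationary ones, in proportion to its Fisher information. For $\alpha>\gamma$, the simulation uses about $h_t$ of them, which is much more than $h_t^2$.
2. Part (c) overtakes part (b) at $\alpha=\gamma+\frac13$. The reason for (c) is that a policy with very small regret sees revenues almost indistinguishable from the constant $r_\theta^*$. It can then be run on invented data, which would make the stationary problem too easy.

### 3.2. Upper Bound: Fixed-time Policy

The *quota model* has $p\equiv1$. Its parameter is an array of signs $x=(x_{m,i})_{m\ge2,\,i\ge1}$, with rows $x_m$. There are two kinds of action.

- A **probe** $(m,i)$ has demand $(1+x_{m,i})/4$.
- An **offer** $(m,y)$, where $y\in[-1,1]^{\mathbb N}$ has finite support, *succeeds* if
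$$\langle x_m,y\rangle\ge m+2\|y\|_2\sqrt{\log m}.$$
Its demand is $1-1/m$ if it succeeds and $0$ otherwise.

Every row has a successful offer, namely a long enough prefix of $x_m$. Hence $r_x^*=1$. The model does not depend on $T,\alpha,\gamma$ or $\sigma$.

To meet the quota $m$ reliably, even a seller with noiseless observations needs about $m$ probes. A weak probe, however, contributes about $h_t$ to the expected correlation, although its Fisher information is only of order $h_t^2$.

> **Algorithm 1: Probe and Offer**
>
> **Input:** a row $m$, a finite interval $I$ of periods, and weights $w_t\in[0,1]$ for $t\in I$.
>
> 1. In each period $t\in I$, probe $(m,t)$ and set $y_t=w_t\,\mathrm{sgn}(Y_t-h_t/4)$.
> 2. Set all other coordinates of $y$ to zero. After $I$, play the offer $(m,y)$.

Let $\omega=2\Phi(1/(4\sigma))-1\in(0,1)$.

**Lemma 3.** *Let $\alpha\ge\gamma$. The offer of Algorithm 1 has expected loss at most $2/m$ for every $x$, provided that*

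$$\omega\sum_{t\in I}w_th_t\ge m+4\|w\|_2\sqrt{\log m}.\tag{2}$$

A seller who knows $T$ runs Algorithm 1 once, probing for about $T^{g/(g+\bar k)}$ periods.

**Theorem 2.** *For every $\sigma>0$, the quota model is $\sqrt T$-hard with $c_0=1/5$. If $\gamma\le\alpha<\gamma+\frac12$, then*

$$V_{\gamma,\alpha}(T)=\Theta\Big(T^{\frac{(\gamma+1)^2}{2\gamma-\alpha+2}}\Big).$$

*In particular, $V_{0,0}(T)=\Theta(\sqrt T)$. If $\alpha=\gamma+\frac12$, then $V_{\gamma,\alpha}(T)=O(T^{g-\omega^2/300})$.*

On the boundary $\alpha=\gamma+\frac12$, linear demand has regret $\Omega(T^g/\log T)$ (Zhu & Zheng, 2020, Theorem 1). The quota model still saves a power of $T$ there.

### 3.3. Upper Bound: Any-time Policy

Without knowledge of $T$, the seller restarts with increasing quotas.

> **Algorithm 2: Any-time Policy**
>
> For each epoch $[u,2u)$, $u=1,2,4,\dots$:
>
> 1. Set $h=h_{2u}$, $m=\lceil2u^{\bar k/2}\rceil$ and $n=\big\lceil\frac{2m}{\omega h}+\frac{64\log m}{\omega^2h^2}\big\rceil$.
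> 2. Run Algorithm 1 on row $m$ until the epoch ends. Use unit weights, and let $I$ be the first $\min\{n,u\}$ periods of the epoch.

**Theorem 3.** *Let $\gamma\le\alpha<\gamma+\frac12$. In the quota model, Algorithm 2 satisfies*

$$R^\pi(T)=O\Big(T^{\frac{\alpha+\gamma+1}2}+T^{2\alpha-\gamma}\log T\Big)\qquad\text{for all }T\ge2.$$

**Corollary 1.** *Fix $\sigma>0$ and $\alpha\ne\gamma+\frac12$. The minimum fixed-time and any-time exponents over all $\sqrt T$-hard models are those in Table 1. If $\alpha=\gamma+\frac12$, every $\sqrt T$-hard model has any-time exponent $\gamma+1$.*

## 4. Comparison with Regular Demand Models

The quota model is an extremal construction and is not meant as a realistic market. We now show that the usual regularity assumptions rule out its behavior.

Call a model *regular* if there are a separable Hilbert space $\mathcal H$, a measurable map $\phi:\mathcal A\to\mathcal H$ and vectors $f_\theta\in\mathcal H$ such that

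$$D_\theta(a)=\langle f_\theta,\phi(a)\rangle,\qquad\sup_a\|\phi(a)\|\le1,\qquad\sup_\theta\|f_\theta\|<\infty.$$

This covers finite action sets, linear models with bounded features and parameters, and bounded subsets of a reproducing kernel Hilbert space with a bounded kernel. It also covers every class of uniformly Lipschitz demand curves on an interval $[l,u]\subset(0,1]$. For these, take

$$\mathcal H=\mathbb R\oplus L^2[l,u],\qquad\phi(p)=(1,\mathbf 1_{[l,p]})/\sqrt2,\qquad f_\theta=\sqrt2\,(D_\theta(l),D_\theta').$$

**Theorem 4.** *Consider a regular $\sqrt T$-hard model, and let $\alpha<\gamma+\frac12$. There is $c>0$ such that*

$$V_{\gamma,\alpha}(T)\ge\frac{c\,T^{\beta(k)}}{\log^2T}\qquad\text{for all }T\ge3,$$

*and every any-time policy satisfies $\limsup_TR^\pi(T)\log T/T^{\alpha+1/2}\ge c$.*

Thus linear demand has the smallest exponents among regular $\sqrt T$-hard models. No concavity of the revenue, monotonicity of the demand or finite dimension is needed.

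The proof replaces Lemma 2 by a simulation that shares observations across actions. It spends $O(h_t^2\log^2T)$ stationary observations on period $t$, in expectation. A factorization as above is what makes the sharing possible.

## 5. Conclusion and Future Work

Among $\sqrt T$-hard models with Gaussian noise, the exponents of Zhu and Zheng are the best possible when $\alpha\le\gamma$. They remain so for regular models when $\gamma<\alpha<\gamma+\frac12$. For general models in that range, they can be lowered exactly to the values in Table 1.

Three questions remain. First, at $\alpha=\gamma+\frac12$ we only know that the smallest fixed-time exponent lies between $\max\{\beta(\frac12),\,g-\sigma^{-2}\}$ and $g-\omega^2/300$. Second, for $\gamma+\frac13\le\alpha<\gamma+\frac12$ our any-time bounds match in exponent but not up to constants. Third, we do not know whether Theorem 4 holds for all nonincreasing single-product demand curves, without a continuity assumption.

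## References

Ben-David, S. and Blais, E. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020. arXiv:2002.10809.

Beskos, A. and Roberts, G. O. Exact simulation of diffusions. *Annals of Applied Probability*, 15(4), 2005.

Broder, J. and Rusmevichientong, P. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980, 2012.

Brown, L. D. and Low, M. G. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24(6), 1996.

Feng, Z., Dawande, M., Janakiraman, G., and Qi, A. Dynamic pricing and learning with discounting. *Operations Research*, 2024.

Gavinsky, D., Lee, T., Santha, M., and Sanyal, S. A composition theorem for randomized query complexity via max conflict complexity. *ICALP*, 2019. arXiv:1811.10752.

Keskin, N. B. and Zeevi, A. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

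Lykouris, T., Mirrokni, V., and Paes Leme, R. Bandits with adversarial scaling. *ICML*, 2020.

Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

Rasines, D. G. and Young, G. A. Splitting strategies for post-selection inference. *Biometrika*, 110(3), 2023.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Zhu, F. and Zheng, Z. When demands evolve larger and noisier: Learning and earning in a growing environment. *ICML*, PMLR 119:11629–11638, 2020.

---

# Supplementary Material

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We may assume $\varepsilon\le1$. Run the experiment and then repeat its recommendation forever. Losses are nonnegative, so $c_0\sqrt N\le Q+N\varepsilon$ for every integer $N\ge1$. In particular, $\varepsilon>0$. Taking $N=\lceil(Q+1)/\varepsilon\rceil$ gives $c_0\sqrt{(Q+1)/\varepsilon}\le2(Q+1)$, which is the claim. ∎

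**Proof of Lemma 2.** If $h\ge1$, average $n=\lceil h^2\rceil$ samples, multiply by $h$, and add independent Gaussian noise of variance $\sigma^2(1-h^2/n)$.

Now let $h<1$. A *$z$-coin* is a Bernoulli variable with mean $z$. We use the following result of Nacu & Peres (2005, Theorem 2 and Proposition 21). If $F$ is real analytic from a closed interval $I\subset(0,1)$ into $(0,1)$, then an $F(z)$-coin can be generated from $z$-coins for unknown $z\in I$. The number of tosses has exponential tails, uniformly in $z$.

The sign of one Gaussian sample gives a $\Phi(\mu/\sigma)$-coin. Apply the result to $F(z)=(1+\sigma\Phi^{-1}(z))/3$ on $[\frac12,\Phi(1/\sigma)]$. This yields $\rho$-coins with $\rho=(1+\mu)/3$, each at bounded expected cost.

Put $\eta=3h/\sigma$. It suffices to generate $X\sim N(\eta\rho,1)$ from $O(\eta)$ expected $\rho$-coins, because $\sigma X-h\sim N(h\mu,\sigma^2)$. With $y^\pm=\max\{\pm y,0\}$, define

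$$f(y)=\varphi(y)e^{-\eta y^--\eta^2/2},\qquad\Lambda(y)=\eta|y|+\frac{\eta^2}2,$$

$$q(y)=\frac{\eta y^+\rho+\eta y^-(1-\rho)+\frac{\eta^2}2(1-\rho^2)}{\Lambda(y)}.$$

Then $\varphi(y-\eta\rho)=f(y)e^{\Lambda(y)q(y)}$, and $f$ and $\Lambda$ do not depend on $\rho$. The number $q(y)$ is a known convex combination of $\rho$, $1-\rho$ and $1-\rho^2$. So a $q(y)$-coin needs at most two $\rho$-coins.

Let $G_0=\int f<1$ and $G_1=\int f\,(e^\Lambda-1)<\infty$. With probability $G_0$, output a sample from $f/G_0$. Otherwise repeat the following trial until it accepts:

1. Draw $(y,n)\in\mathbb R\times\{1,2,\dots\}$ with density $f(y)\Lambda(y)^n/(n!\,G_1)$.
2. Toss $n$ independent $q(y)$-coins. Accept and output $y$ if all equal one.

In one trial, the accepted value has subprobability density

$$\frac{f(y)\,(e^{\Lambda(y)q(y)}-1)}{G_1}=\frac{\varphi(y-\eta\rho)-f(y)}{G_1},$$

with total mass $(1-G_0)/G_1$. Hence the final output has density $\varphi(y-\eta\rho)$, and the unconditional expected number of trials is $G_1$.

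A trial uses at most $2\int f\Lambda e^\Lambda/G_1$ of the $\rho$-coins in expectation. By Wald's identity, the expected total is at most

$$2\int f\Lambda e^\Lambda=2\int\varphi(y)\,e^{\eta y^+}\Big(\eta|y|+\frac{\eta^2}2\Big)dy\le C\eta,$$

since $\eta\le3/\sigma$. A second use of Wald's identity bounds the expected number of Gaussian samples by $Ch$. ∎

## B. Proof of Theorem 1

Fix a policy and write $R=R^\pi$ and $\bar\Delta_t=\mathbb E^\pi_\theta\Delta_\theta(A_t)$. Define

$$W_\nu(T)=\sup_\theta\sum_{t\le T}t^{\nu-1}\bar\Delta_t.$$

The first action is taken without data. Therefore $R(T)$ and $W_\nu(T)$ are both at least $V_{0,0}(1)\ge c_0$.

Let $\hat A_T=A_\tau$, where $\tau\le T$ is drawn independently with $\mathbb P(\tau=t)\propto t^\gamma$. Since $\sum_{t\le T}t^\gamma\ge T^g/g$,

$$\mathbb E^\pi_\theta\Delta_\theta(\hat A_T)\le gR(T)/T^g.\tag{3}$$

### B.1. From a product inequality to regret

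**Lemma 4.** *Let $0<\nu<2g$ and $j\in\{0,1\}$. Suppose that, for some $c_1>0$, every policy satisfies*

$$W_\nu(T)\,R(T)\ge c_1T^g/\log^{2j}T\qquad(T\ge3).\tag{4}$$

*Then $V_{\gamma,\alpha}(T)\ge cT^{\beta(\nu)}/\log^{2j}T$ for $T\ge3$. Moreover, every any-time policy has $\limsup_TR(T)\log^jT/T^{g-\nu/2}\ge c$.*

*Proof.* If $\nu\ge g$, then $W_\nu(T)\le T^{\nu-g}R(T)$. If $\nu<g$, splitting the sum at $u=R(T)^{1/g}$ gives

$$W_\nu(T)\le Cu^\nu+u^{\nu-g}R(T)\le CR(T)^{\nu/g}.$$

Substituting these bounds into (4) proves the first claim.

For the second, suppose $R(T)\le\varepsilon T^{g-\nu/2}/\log^jT$ for all large $T$. Consider the blocks $(u/2,u]$ with $u=T2^{-i}\ge T^{1/4}$, $i\ge0$. For large $T$, each block contributes at most

$$Cu^{\nu-g}R(\lfloor u\rfloor)\le C\varepsilon u^{\nu/2}/\log^jT$$

to $W_\nu(T)$. The remaining periods contribute $O(T^{\nu/4})$. So $W_\nu(T)\le C\varepsilon T^{\nu/2}/\log^jT$ for large $T$, with $C$ independent of $\varepsilon$ and of the policy. Now (4) gives $C\varepsilon^2\ge c_1$. ∎

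### B.2. Parts (a), (b) and (d)

Build an experiment that runs the policy for $T$ simulated periods. When the policy chooses $A_t$, generate $Y_t$ by Lemma 2 from stationary plays of $A_t$. At the end, recommend $\hat A_T$.

The simulated trajectory has exactly the law $\mathbb P^\pi_\theta$. Given $A_t$ and the past, period $t$ uses at most $Ct^{\bar k-1}$ plays in expectation. The cost is therefore at most $CW_{\bar k}(T)$, and the error is bounded by (3).

Lemma 1 and $W_{\bar k}(T)\ge c_0$ now give (4) with $\nu=\bar k$ and $j=0$. Since $\frac12\le\bar k\le2\gamma+1$, Lemma 4 proves (a) and (b). The cases $T\le2$ follow from $R(T)\ge c_0$.

For (d), let $\mathbb P_0$ be the law of the trajectory when the policy receives pure noise, $Y_t=\sigma Z_t$. The law of $\hat A_T$ under $\mathbb P_0$ does not depend on $\theta$, so $\sup_\theta\mathbb E_0\Delta_\theta(\hat A_T)\ge V_{0,0}(1)\ge c_0$.

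Put $a_t=h_tD_\theta(A_t)/\sigma$. Under $\mathbb P^\pi_\theta$,

$$\Big(\frac{d\mathbb P_0}{d\mathbb P^\pi_\theta}\Big)^2=\exp\Big(-2\sum_ta_tZ_t-2\sum_ta_t^2\Big)\exp\Big(\sum_ta_t^2\Big).$$

The first factor has mean one. By Cauchy–Schwarz, $\Delta_\theta^2\le\Delta_\theta$ and (3),

$$c_0^2\le\exp\Big(\sigma^{-2}\sum_{t\le T}h_t^2\Big)\frac{gR(T)}{T^g}.$$

The sum is bounded when $\alpha>\gamma+\frac12$, and it is at most $1+\log T$ when $\alpha=\gamma+\frac12$. This proves (d).

### B.3. Part (c)

By adding noise, a policy for $\alpha=\gamma+\frac12$ can be run at any smaller $\alpha$ with the same regret. So it suffices to treat $\gamma<\alpha<\gamma+\frac12$, that is, $0<k<1$.

Note that $2\alpha-\gamma=g-k$. Suppose, for a contradiction, that an any-time policy satisfies $R(T)\le KT^{g-s}$ for all $T$, with $s>k$. Constants in this subsection may depend on $K$ and $s$. Summing over the blocks $(2^in,2^{i+1}n]$ gives, for every $\theta$ and $n\ge1$,

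$$\sum_{t>n}h_t^2\bar\Delta_t\le Cn^{k-s}.\tag{5}$$

We construct experiments that violate Lemma 1. Throughout, $\delta\in\{1,\frac12,\frac14,\dots\}$, and a number $v$ is *$\delta$-valid* if $|v-r_\theta^*|\le\delta$.

**Step 1: generating a candidate.** Let $\eta=\min\{\frac14,\frac{s-k}2\}$. We give a procedure with inputs $(v,\delta)$ that uses at most $C/\delta$ stationary plays in expectation, for every $v$. If $v$ is $\delta$-valid, its output $A$ satisfies

$$\mathbb P(\Delta_\theta(A)>\delta/4)\le\tfrac12,\qquad\mathbb P(\Delta_\theta(A)>\delta^{5/4})\le C\delta^\eta.\tag{6}$$

Set $n=1/\delta$ and $T=\lceil\delta^{-3/(2k)}\rceil\ge n$. Simulate the first $n$ periods of the policy exactly by Lemma 2. This takes at most $Cn$ plays in expectation. In periods $n<t\le T$, play nothing and give the policy the invented observation $h_tv/p(A_t)+\sigma Z_t$. Output $\hat A_T$.

Let $\mathbb Q$ be the law of this simulated trajectory. If $v$ is $\delta$-valid, then $|D_\theta(a)-v/p(a)|\le(\Delta_\theta(a)+\delta)/l$ for every $a$. The chain rule and (5) give

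$$\mathrm{KL}(\mathbb P^\pi_\theta\,\|\,\mathbb Q)\le\frac1{\sigma^2l^2}\sum_{n<t\le T}h_t^2(\bar\Delta_t+\delta^2)\le C(\delta^{s-k}+\delta^{1/2}).$$

Under $\mathbb P^\pi_\theta$, inequality (3) bounds the expected loss of $\hat A_T$ by $CT^{-s}\le C\delta^{3/2}$. The inequalities of Markov and Pinsker now give the second bound in (6). It implies the first bound whenever $\delta\le\delta_0$, for a suitable constant $\delta_0$.

For $\delta>\delta_0$, instead simulate the policy exactly up to a constant horizon $T$ with $gKT^{-s}\le\delta_0/8$, and output $\hat A_T$. The first bound follows from Markov's inequality. The second holds after enlarging $C$.

**Step 2: testing a candidate.** Fix an integer $L\ge1$. To test an action $a$ with inputs $(v,\delta)$, go through the stages $w=1,\frac12,\dots,\frac\delta4$. At stage $w$, play $a$ for $\lceil2\sigma^2L/w^2\rceil$ periods and let $\hat r_w$ be the average observed revenue. Reject and stop if $\hat r_w<v-2\delta-w$. An action that passes every stage is *accepted*, with *score* $\hat r_{\delta/4}$.

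Call a stage *accurate* if $|\hat r_w-r_\theta(a)|\le w$. Given the past, a stage is inaccurate with probability at most $2e^{-L}$. If $v$ is $\delta$-valid and all stages are accurate, then:

- Every action with loss at most $\delta$ is accepted.
- An action that passes stage $w$ has loss at most $3\delta+2w\le14w$. In particular, an accepted action has loss at most $4\delta$.
- An action that reaches stage $w$ has loss at most $28w$. So the test incurs total loss at most $\sum_wCL/w\le CL/\delta$.

**Step 3: refining the guess.** Fix an integer $J\ge1$, and set $L=4J$ and $v_0=0$. In round $j=0,\dots,J$, generate and test $L$ candidates independently, with inputs $(v_j,2^{-j})$. Let $v_{j+1}$ be the largest score of an accepted candidate, or $v_j$ if none is accepted. Recommend the first accepted candidate of round $J$, or a fixed action if there is none.

Let $E$ be the event that all stages are accurate, and that every round $j$ in which $v_j$ is $2^{-j}$-valid has a candidate with loss at most $2^{-j}/4$. By (6),

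$$\mathbb P(E^c)\le(J+1)\big(2^{-L}+2L(J+3)e^{-L}\big)\le C4^{-J}.$$

The guess $v_0$ is $1$-valid. On $E$, if $v_j$ is $2^{-j}$-valid, then $v_{j+1}\in[r_\theta^*-2^{-j-1},\,r_\theta^*+2^{-j-2}]$. By induction, all guesses are valid on $E$.

Put $\delta=2^{-J}$. Generating the candidates costs at most $CL/\delta$. The tests incur loss at most $CL^2/\delta$ on $E$, and they never use more than $CL^2/\delta^2$ plays. Hence the experiment has cost at most $CJ^2/\delta$.

On $E$, the recommendation has loss at most $4\delta$. If, in addition, the first candidate of round $J$ has loss at most $\delta^{5/4}$, then that candidate is accepted and recommended. By (6), the error is at most

$$\delta^{5/4}+4\delta\cdot C\delta^\eta+C\delta^2\le C\delta^{1+\eta}.$$

Both bounds are uniform in $\theta$. Lemma 1 gives $c_0^2/4\le CJ^22^{-\eta J}$, which is false for large $J$. ∎

## C. Proofs for the Quota Model

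**Proof of Lemma 3.** For $t\in I$ we have $Y_t-h_t/4=h_tx_{m,t}/4+\sigma Z_t$. Thus the variables $x_{m,t}y_t\in\{\pm w_t\}$ are independent. Since $h_t\le1$ and $\Phi$ is concave on $[0,\infty)$,

$$\mathbb E[x_{m,t}y_t]=w_t\big(2\Phi(h_t/(4\sigma))-1\big)\ge\omega w_th_t.$$

By Hoeffding's inequality, with probability at least $1-m^{-2}$,

$$\langle x_m,y\rangle\ge\omega\sum_{t\in I}w_th_t-2\|w\|_2\sqrt{\log m}.$$

As $\|y\|_2=\|w\|_2$, condition (2) shows that the offer then succeeds. Its expected loss is at most $m^{-1}+m^{-2}\le2/m$. ∎

**Proof of Theorem 2.**

*Stationary hardness.* Fix a policy and a horizon $N$. Let the entries of $x$ be independent uniform signs, and put $n=\lceil\sqrt{2N}\rceil\ge2$. Call a row $m$, and any action in it, *high* if $m\ge n$.

Consider a modified environment in which every high offer has demand zero. Condition on the noise, the randomness of the policy, and the rows that are not high. In the modified environment, the policy then learns about high rows only by probing, one entry at a time.

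Suppose one of its first $n$ high actions is an offer $(m,y)$. Fewer than $n\le m$ entries of $x_m$ have been probed, and they contribute less than $m$ to $\langle x_m,y\rangle$. The other entries are conditionally independent uniform signs. By Hoeffding's inequality, the success condition holds with conditional probability at most $m^{-2}\le n^{-2}$.

So, with probability at least $1-1/n\ge\frac12$, none of the first $n$ high actions is an offer meeting the success condition. On this event, the true and modified runs agree through the $n$-th high action or period $N$, whichever comes first. Each high action up to then has loss at least $\frac12$, and every action up to then has loss at least $1/n$. Therefore

$$V_{0,0}(N)\ge\frac12\min\Big\{\frac n2,\frac Nn\Big\}\ge\frac{\sqrt N}{2(1+\sqrt2)}\ge\frac{\sqrt N}5.$$

*The range $\gamma\le\alpha<\gamma+\frac12$.* Here $\bar k=\gamma-\alpha+1\in(\frac12,1]$, so $\beta(\bar k)=g^2/(g+\bar k)$ is the stated exponent. The lower bound is Theorem 1(a).

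For the upper bound, run Algorithm 1 with unit weights and

$$I=\{1,\dots,n\},\qquad n=\lceil T^{g/(g+\bar k)}\rceil,\qquad m=\lfloor\omega n^{\bar k}/2\rfloor.$$

We have $\sum_{t\le n}h_t\ge n^{\bar k}$ and $\sqrt{n\log m}=o(n^{\bar k})$. So (2) holds for large $T$. The regret is then at most $n^g+2T^g/m=O(T^{g^2/(g+\bar k)})$.

*The boundary $\alpha=\gamma+\frac12$.* Now $h_t=t^{-1/2}$. Play arbitrarily up to time $T^{1/4}$, and then run Algorithm 1 with

$$I=(T^{1/4},T^{1/2}],\qquad w_t=T^{1/8}t^{-1/2},\qquad m=\lfloor T^{\omega^2/300}\rfloor.$$

Let $H=\sum_{t\in I}1/t\sim\frac14\log T$. Then $\sum_{t\in I}w_th_t=T^{1/8}H$ and $\|w\|_2=T^{1/8}\sqrt H$. For large $T$ we have $m\le\omega T^{1/8}H/2$ and $\log m\le\omega^2H/64$, which together give (2). The regret is at most $T^{g/2}+2T^g/m=O(T^{g-\omega^2/300})$. ∎

**Proof of Theorem 3.** The choice of $n$ gives $\omega nh/2\ge m$ and $\omega nh/2\ge4\sqrt{n\log m}$. Also, $h_t\ge h$ throughout the epoch. So (2) holds whenever $n\le u$.

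Whether or not $n\le u$, the regret of epoch $[u,2u)$ is at most $(2u)^\gamma(n+2u/m)$. Since $h=(2u)^{\bar k-1}$ and $h^2=(2u)^{k-1}$, this is at most

$$C\big(u^{g-\bar k/2}+u^{g-k}\log(2u)\big).$$

Now sum over $u=1,2,4,\dots\le T$. The first exponent is $(\alpha+\gamma+1)/2>0$. The second is $2\alpha-\gamma$, which is positive unless $\alpha=\gamma=0$. In that case the second terms sum to $O(\log^2T)=O(\sqrt T)$. ∎

**Remark.** The quota model does not attain its supremum $r_x^*=1$, but this is inessential. Add a parameter $v\in[\frac12,1)$ and replace $D_x$ by $\min\{D_x,v\}$. The optimum is then attained. Probes are unchanged and losses do not increase, so the upper bounds persist. Losses decrease by at most $1-v$, so the hardness proof persists on letting $v\uparrow1$.

**Proof of Corollary 1.** Theorem 1 gives all the lower bounds. For $\gamma\le\alpha<\gamma+\frac12$, Theorems 2 and 3 attain them. For $\alpha\ge\gamma+\frac12$, the claimed exponents $g$ are attained because $R^\pi(T)\le T^g$.

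For $\alpha\le\gamma$, take linear demand $a-bp$ with $(a,b)\in[0.85,0.95]^2$ and $p\in[\frac14,\frac34]$. It is $\sqrt T$-hard (Keskin & Zeevi, 2014, Theorem 1). Zhu & Zheng (2020, Corollary 1 and Theorem 3) give an any-time policy with regret $O(T^{\alpha+1/2}\log T)$ and, for $\alpha>\gamma/2$, a fixed-time policy with regret $O(T^{g^2/(g+k)}\log T)$. These attain the first two rows of Table 1. ∎

## D. Proof of Theorem 4

Theorem 1 covers $\alpha\le\gamma$, so assume $\gamma<\alpha<\gamma+\frac12$. Then $h_t\le1$ and $0<k<1$.

Divide all observations by $\sigma$. A stationary play of $a$ then returns $N(\langle f,\phi(a)\rangle,1)$, where $f=f_\theta/\sigma$ and $\|f\|\le B$ for a known $B\ge1$. Fix a policy and $T\ge3$, and put

$$L=(g+1)\log T,\qquad\lambda=\frac1{8B^2L},\qquad M=\frac{2L}\lambda=16B^2L^2.$$

**Step 1: the experiment.** The experiment stores a finite-rank positive semidefinite operator $S$ on $\mathcal H$ and a vector $z\in\mathcal H$, both initially zero. To *deposit* $(\psi,X)$ means to add $\psi\psi^*$ to $S$ and $X\psi$ to $z$. Simulated period $t$ proceeds as follows.

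1. The policy chooses $A_t$. Put $\phi_t=\phi(A_t)$. Let $e_t$ be the normalized component of $\phi_t$ orthogonal to $\phi_1,\dots,\phi_{t-1}$, with $e_t=0$ if this component vanishes.
2. Draw an independent $\xi_t\sim\mathrm{Poisson}(Mh_t^2)$. Play $A_t$ that many times, and deposit $(\phi_t,X)$ for each observation $X$.
3. Draw an independent $U_t\sim N(0,1)$ and deposit $(\sqrt\lambda\,e_t,U_t)$.
4. Put $\psi=h_t\phi_t$. If $\psi\psi^*\not\preceq S$, *abort* and recommend a fixed action. Otherwise $\psi$ lies in the range of $S$ and $\langle\psi,S^+\psi\rangle\le1$, where $S^+$ is the pseudoinverse. With a fresh $Z_t'\sim N(0,1)$, give the policy
$$Y_t=\langle S^+\psi,z\rangle+\sqrt{1-\langle\psi,S^+\psi\rangle}\;Z_t',$$
and replace $(S,z)$ by $(S-\psi\psi^*,\,z-Y_t\psi)$.

If no abort occurs by period $T$, recommend $\hat A_T$.

**Step 2: aborts are rare.** Let $\Pi_t=\sum_{s\le t}e_se_s^*$. The check in period $t$ passes exactly when

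$$\sum_{s\le t}h_s^2\phi_s\phi_s^*\preceq\sum_{s\le t}\xi_s\phi_s\phi_s^*+\lambda\Pi_t.\tag{7}$$

Let $v_s\in\mathbb R^T$ have coordinates $\langle\phi_s,e_i\rangle$ for $i\le s$, and zeros afterwards. It is determined before $\xi_s$ is drawn, and $\|v_s\|\le1$. After an abort, set $v_s=0$.

For a fixed nonzero $v$ with $\|v\|\le1$,

$$\log\mathbb E\,e^{-\xi_svv^\top}=-Mh_s^2\,\frac{1-e^{-\|v\|^2}}{\|v\|^2}\,vv^\top\preceq-\frac{Mh_s^2}2\,vv^\top.$$

For a fixed symmetric matrix $G$ and a random symmetric matrix $X$, Tropp (2012, Corollary 3.3) states that $\mathbb E\operatorname{tr}e^{G+X}\le\operatorname{tr}e^{G+\log\mathbb Ee^X}$. The trace exponential is monotone, so

$$\Psi_t=\operatorname{tr}\exp\sum_{s\le t}\Big(\frac{Mh_s^2}2-\xi_s\Big)v_sv_s^\top$$

is a nonnegative supermartingale with $\Psi_0=T$.

By Ville's inequality, $\Psi_t<e^L$ for all $t\le T$ except with probability $Te^{-L}=T^{-g}$. In that case, in every period reached,

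$$\frac M2\sum_{s\le t}h_s^2\phi_s\phi_s^*\preceq\sum_{s\le t}\xi_s\phi_s\phi_s^*+L\Pi_t.$$

Dividing by $M/2\ge1$ gives (7). So the abort probability is at most $T^{-g}$.

**Step 3: an exact version.** For the analysis only, consider an *ideal* experiment in which $U_t\sim N(a_t,1)$, with $a_t=\sqrt\lambda\langle f,e_t\rangle$.

Call the policy's randomness and the variables $A_s,\xi_s,Y_s$ generated so far the *visible history*. It determines $S$. We claim that in the ideal experiment, conditionally on the visible history,

$$z\sim N(Sf,S).\tag{8}$$

This holds initially, and choosing $A_t$ and $\xi_t$ does not affect it. In each deposit $(\psi,X)$, the variable $X$ is conditionally $N(\langle f,\psi\rangle,1)$ and independent of $z$. So deposits preserve (8).

In item 4, the pair $(z,Y_t)$ is conditionally Gaussian. Using $SS^+\psi=\psi$,

$$\mathbb EY_t=\langle f,\psi\rangle,\qquad\operatorname{Var}Y_t=1,\qquad\operatorname{Cov}(z,Y_t)=\psi.$$

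Hence $z-Y_t\psi$ is conditionally independent of $Y_t$, with law $N((S-\psi\psi^*)f,\,S-\psi\psi^*)$. This proves (8) after $Y_t$ joins the visible history.

It also shows that $Y_t$ has the conditional law of a true observation in the growing environment. If we continue with true observations after an abort, the ideal trajectory therefore has law $\mathbb P^\pi_\theta$.

**Step 4: comparison.** Stop both experiments at the abort or at $T$. The log-likelihood ratio of the actual experiment to the ideal one is

$$\sum_t\big(-a_tU_t+a_t^2/2\big),$$

summed over the periods reached. Each $a_t$ is determined before $U_t$ is drawn. By Bessel's inequality, $\sum_ta_t^2\le\lambda B^2=1/(8L)\le1$.

In the actual experiment, the Gaussian martingale tail bound gives $\mathbb P(-\sum_ta_tU_t>\frac12)\le e^{-L}$. Outside this event the likelihood ratio is at most $e$. Thus every $[0,1]$-valued function $F$ of the stopped run satisfies

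$$\mathbb E_{\rm actual}F\le e\,\mathbb E_{\rm ideal}F+e^{-L}.\tag{9}$$

Apply (9) to $F=\Delta_\theta(A_t)\mathbf 1\{\text{period }t\text{ is reached}\}$, whose ideal expectation is at most $\bar\Delta_t$ by Step 3. Since $\xi_t$ is independent of this $F$, the cost of the actual experiment is at most

$$\sum_{t\le T}Mh_t^2\big(e\bar\Delta_t+e^{-L}\big)\le M\big(eW_k(T)+1\big).$$

Similarly, (3), (9) and Step 2 bound its error by $(egR(T)+2)/T^g$.

Finally, $W_k(T)\ge c_0$, $R(T)\ge c_0$ and $M=O(\log^2T)$. So Lemma 1 yields

$$W_k(T)\,R(T)\ge cT^g/\log^2T.$$

Lemma 4 with $\nu=k$ and $j=1$ completes the proof. ∎
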